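# Communicating Timed Automata in Phases: The Decidability Frontier and Its Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reachability for timed automata that share clocks and exchange messages over perfect FIFO channels. Each message has an age, which its receiver can compare with constants. Abdulla, Atig and Krishna proved that, in discrete time, the problem is in EXPTIME for two automata with one channel and no global clock, and is decidable for boundedly many contexts. Clemente later classified the decidable topologies in dense time, without global clocks.

We give one classification that covers both kinds of restriction. A *schedule* divides a run into finitely many phases. For each phase it prescribes which channels may be written, read and tested for age, and which automata may communicate through clocks. Channels need not be empty between phases. We prove, in dense and in discrete time, that reachability along a schedule is decidable exactly when the schedule satisfies a graph condition that can be checked in polynomial time.

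If ages may be tested on all readable channels, every decidable schedule gives a PSPACE-complete problem, and the problem is EXPSPACE-complete when such a schedule is part of the input. Reachability for two automata with one channel is PSPACE-complete even with global clocks, provided these are reset at most $r$ times, with $r$ in unary. Reachability within $k$ contexts is EXPSPACE-complete for unary $k$ and PSPACE-complete for fixed $k$.

## 1 Introduction

Finite-state processes with perfect FIFO channels can simulate Turing machines [7]. Two classical restrictions make their reachability problem decidable. One requires the topology to be a polyforest, that is, to have no undirected cycle [16, 14]. The other bounds the number of contexts in a run [14].

Abdulla, Atig and Krishna [1] studied both restrictions for *communicating timed automata* (CTA), in which the processes are timed automata and messages have ages. They worked in discrete time. For two automata joined by one channel, they placed reachability between NP and EXPTIME. They showed that a global clock, or a third automaton with a second channel, makes it undecidable. They also proved decidability for bounded contexts, with global clocks allowed.

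These two positive results are incomparable. The first lets a sender and a receiver work concurrently for an unlimited time, but excludes feedback and global clocks. The second allows feedback and global clocks, but counts every alternation between sender and receiver against the bound.

In this paper we consider runs made of finitely many *phases*, each with its own communication rules. Unboundedly many messages may pass from one phase to later ones. For example, two servers may both send to each other all the time, and take turns to read, with boundedly many turns. As another example, a producer and a consumer may consult a common clock that is reset only a few times. Neither system is covered by the results above.

We call a sequence of communication rules a *schedule*. Our main result, Theorem 3, determines exactly which schedules have a decidable reachability problem. We call them *safe*, and characterise them by the absence of two kinds of walks in a graph. The theorem also gives the exact complexity for *fully timed* schedules, where every receive may test an age, as in [1]. Both examples above are decidable.

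| Restriction | Earlier result | This paper (dense and discrete time) | Where |
|---|---|---|---|
| Arbitrary schedule | Classified for one phase without global clocks [8] | Decidable iff safe | Theorem 3 |
| Fixed safe, fully timed schedule | | PSPACE-complete | Theorem 3 |
| Safe, fully timed schedule in the input | | EXPSPACE-complete | Theorem 3 |
| $k$ contexts, $k$ unary | Decidable in discrete time [1] | EXPSPACE-complete; PSPACE-complete for fixed $k$ | Theorem 10 |
| Polyforest, at most one tested channel per tree, $r$ global resets | Decidable without global clocks [8] | Decidable | Theorem 11 |
| Two automata, one channel, $r$ global resets, $r$ unary | Without global clocks: EXPTIME in discrete time [1], decidable in dense time [8] | PSPACE-complete | Theorem 11 |

*Table 1. Summary of results.*

**Related Work.** The closest result is due to Clemente [8]. In dense time and without global clocks, he shows that reachability is decidable exactly for polyforests with at most one channel with inequality tests in each tree. For messages that carry one age, this is a one-phase case of Theorem 3. His messages may also carry several clocks, with diagonal, fractional and modular constraints, which we do not treat.

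Krcál and Yi [13] and Clemente, Herbreteau, Stainer and Sutre [9] study timed processes with untimed messages. From these papers and from [1, 8] we take the idea of letting a receiver run ahead of its sender, with the time difference kept in a counter. Reusing one zero-tested counter for several trees comes from [9], and keeping fractional parts in registers from [8]. Our undecidability proofs adapt reductions from [16, 9, 1]. The new ingredients are the safety criterion, a decomposition of runs into a forest of bounded size, and the treatment of shared clocks and message ages across phases.

Context bounds for queues were introduced by La Torre, Madhusudan and Parlato [14]. Heußner, Leroux, Muscholl and Sutre [12] give matching doubly exponential time bounds for untimed *recursive* processes. Tree-width methods for timed systems [3, 2] offer another route to decidability for restrictions such as bounded contexts. They do not cover safe schedules: once the temporal order of events is recorded, the runs of one producer and one consumer already have unbounded tree-width.

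## 2 Preliminaries

Time ranges over $\mathbb R_{\ge0}$ (*dense time*) or $\mathbb N$ (*discrete time*). All statements hold for both choices. We write $\lfloor t\rfloor$ and $\{t\}$ for the integer and fractional parts of $t$. A *guard* over a set $X$ of clocks is a conjunction of constraints $x\bowtie n$, with $x\in X$, $n\in\mathbb N$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$.

**Counter machines.** Counters range over $\mathbb N$, so a decrement at zero blocks. A *one-counter automaton* (OCA) is a nondeterministic finite automaton (NFA) with silent moves and one counter, which it can increment, decrement and test for zero. Non-emptiness of OCA is well known to be in NL. We use two further results.

* **Fact A** [18, 6, 11]. Reachability of a given configuration is decidable for counter machines in which only one designated counter can be tested for zero.
* **Fact B** [5, Theorem 22 and Lemma 1]. For each OCA with $n$ states over $m$ letters, there is an NFA with $O(m\cdot n^{O(\log n)})$ states and the same Parikh image, that is, the same set of vectors of letter counts.

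**Lemma 1.** *Consider an OCA with $n$ states over $m$ letters, and at most $m$ conditions, each saying that two given letters occur equally often. If some accepted word satisfies the conditions, then one of length $2^{\mathrm{poly}(m,\log n)}$ does.*

**Shuffles.** A *shuffle* of pairwise disjoint finite sequences is an ordered partition of their elements into *steps*. Each step contains at most one element of each sequence, and each sequence appears in its own order.

**Lemma 2.** *Let the vertices $v$ of a finite forest carry pairwise disjoint sequences $S_v$, and let each edge $uv$ carry a shuffle of $S_u$ and $S_v$. Then some shuffle of all the sequences restricts to the given shuffle on every edge. Its steps can be taken to be the equivalence classes generated by the two-element steps of the given shuffles.*

Both lemmas are proved in Appendix A.

## 3 Communicating Timed Automata

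A *topology* consists of a finite nonempty set $P$ of processes and a finite set $C$ of channels. Each channel $c$ has a sender $\mathrm{src}(c)$ and a receiver $\mathrm{dst}(c)$. Loops and parallel channels are allowed. The *ports* of $c$ are $c!$, which belongs to the sender, and $c?$, which belongs to the receiver.

A CTA $\mathcal N$ over this topology has a finite message alphabet and a finite set $X$ of clocks. Each process $p$ has finitely many locations, an initial location, a set of final locations, and finitely many transitions $(\ell,g,op,Y,\ell')$. Here $g$ is a guard, $Y\subseteq X$ is the set of clocks to reset, and $op$ is one of the following.

1. The empty operation $\mathsf{nop}$.
2. A send $c!a$, where $\mathrm{src}(c)=p$.
3. A receive $c?(a\in I)$, where $\mathrm{dst}(c)=p$ and $I\subseteq[0,\infty)$ is an interval with endpoints in $\mathbb N\cup\{\infty\}$. It *tests the age* if $I\ne[0,\infty)$.

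Constants are written in binary, and $K$ denotes the largest finite one.

**Global Clocks.** A transition *uses* a clock if the clock occurs in its guard or its reset set. Any process may use any clock. A clock is *global* if several processes use it.

**Runs.** An *event* is an occurrence of a transition at some time. A *run* is a finite sequence of events, with nondecreasing times, that satisfies three conditions.

* **(R1)** The transitions of each process form a path from its initial location.
* **(R2)** The guard of each event holds. The value of a clock is the time since the last earlier event that reset it, or since time $0$ if there is none.
* **(R3)** The $n$th receive on a channel is preceded by the $n$th send on that channel. They have the same letter, and the difference of their times lies in the interval of the receive.

The two events in (R3) are *partners*. A send without a partner is *unmatched*. A run is *accepting* if every process ends in a final location. Our results also hold if acceptance additionally requires empty channels, as in [8, 9].

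**Schedules.** A *phase type* is a tuple $(\Pi,W,R,T)$, where $\Pi$ is a partition of $P$ into *groups*, $W,R\subseteq C$, and $T\subseteq R$. A set of transitions *has this type* if:

* it sends only on $W$, receives only on $R$, and tests ages only on $T$; and
* for each clock that it resets, all its transitions using that clock belong to one group.

Thus all groups may consult a clock that is not reset in the phase. Having a given type is preserved under taking subsets.

A *schedule* is a sequence $\sigma=(\Pi_i,W_i,R_i,T_i)_{1\le i\le k}$ of phase types, with $k\ge1$. It is *fully timed* if $T_i=R_i$ for all $i$. A run *follows* $\sigma$ if it factors as $\rho_1\cdots\rho_k$, where the set of transitions in $\rho_i$ has the $i$th type. The factors are called *phases* and may be empty.

**The Reachability Problem.** The problem $\mathrm{Reach}(\sigma)$ asks whether a given CTA over the topology of $\sigma$ has an accepting run that follows $\sigma$.

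## 4 CTA along a Schedule

The *unfolding* of $\sigma$ is a directed multigraph $U_\sigma=(V,E)$. Its vertices are the pairs $(i,G)$ with $G\in\Pi_i$. The port $c!$ is *available* at $(i,G)$ if $c\in W_i$ and $\mathrm{src}(c)\in G$. The port $c?$ is available there if $c\in R_i$ and $\mathrm{dst}(c)\in G$.

For all $i\le j$ and $c\in W_i\cap R_j$ there is an edge $(c,i,j)$. It leads from the port $c!$ of a vertex in phase $i$ to the port $c?$ of a vertex in phase $j$. The edge is *live* if $i=j$. It is *critical* if it is live and $c\in T_i$.

A walk may cross edges forwards or backwards, and may repeat vertices and edges. It is *proper* if, each time it passes through a vertex, it leaves by a port different from the one by which it arrived.

* A *ring* is a proper closed walk with at least one edge whose last port differs from its first. In particular, a loop is a ring.
* A *bridge* is a proper walk that crosses critical edges at least twice. The two crossings may be of the same edge.

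The schedule is **safe** if its unfolding has no ring and no bridge. Nonempty proper walks are the directed walks of an auxiliary graph whose nodes are the edges of $U_\sigma$ with a direction of crossing. Safety can therefore be checked in polynomial time.

**Theorem 3.** *The following hold in dense and in discrete time.*

1. *$\mathrm{Reach}(\sigma)$ is decidable if and only if $\sigma$ is safe.*
2. *For every safe, fully timed $\sigma$, the problem $\mathrm{Reach}(\sigma)$ is PSPACE-complete.*
3. *If a safe, fully timed schedule and its topology are part of the input, the problem is EXPSPACE-complete.*

**Examples.** Take one phase, singleton groups, and $W=R=C$. The unfolding is then the topology itself. Safety says that it is a polyforest with at most one tested channel per tree, which is the condition of [8]. Putting the two ends of a channel into one group creates a loop. This corresponds to the undecidability with global clocks in [1].

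Safety cannot be checked phase by phase. Let $a,b,c$ be the consecutive channels of a directed path with four processes, and use singleton groups. Take
$$W_1=\{a,b\},\quad R_1=T_1=\{a\},\qquad W_2=\{c\},\quad R_2=T_2=\{b,c\}.$$
Each phase is safe alone, but $(a,1,1),(b,1,2),(c,2,2)$ is a bridge.

**Patterns.** The unfolding ignores the FIFO order. Patterns take it into account.

A *pattern* is a finite set of *blocks*. Each block is placed at a vertex of $U_\sigma$ and has some of the ports available there. The blocks at each vertex are linearly ordered. A block *precedes* another if it is in an earlier phase, or comes earlier at the same vertex. This linearly orders the blocks whose group contains a given process, and hence the blocks with a given port.

For each channel $c$, we require equally many blocks with port $c!$ and with port $c?$. We also require that the $n$th block with $c!$ is in a phase no later than that of the $n$th block with $c?$. These two blocks are joined by a directed *link*. Each link lies over an edge of $U_\sigma$, and is called live or critical if that edge is. The words forest, path and cycle refer to the underlying undirected multigraph.

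**Lemma 4.**

1. *If $\sigma$ is safe, every pattern is a forest with at most one critical link in each tree.*
2. *If $U_\sigma$ has a ring, some pattern is a cycle.*
3. *If $U_\sigma$ has a bridge and no ring, some pattern is a path with at least two critical links.*

The proof is in Appendix B.

### 4.1 Undecidable Reachability

**Theorem 5.** *If $\sigma$ is not safe, then $\mathrm{Reach}(\sigma)$ is undecidable.*

*Proof.* We first show how to program a pattern whose blocks have one or two ports. We then give three reductions.

**Block programs.** A *program* for a block is a finite automaton whose transitions are called *rounds*. A round performs at most one operation on each port of the block, at a single instant. It also constrains the delay since the previous round, or since time $0$ for the first round. This delay is either a specified positive integer or an arbitrary positive amount. It is arbitrary unless we say otherwise.

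We implement a program with fresh clocks $x$, $y$, and $x_\theta$ for each round $\theta$. Suppose first that one process owns all ports of the block. It starts a round by a transition that checks the delay on $x$, resets $x$, and performs the first operation. A second transition, guarded by $x=0$, performs the second operation. Missing operations are $\mathsf{nop}$.

If the ports belong to different processes $p$ and $q$, we use a clock handshake like that of [1].

* Process $p$ starts round $\theta$ as before, and also resets $x_\theta$.
* Process $q$ waits in a single location. For each $\theta$ it has a loop, guarded by $x_\theta=0\wedge y>0$, that performs the second operation and resets $y$. It may leave this location by a $\mathsf{nop}$.
* Process $p$ completes the round by a $\mathsf{nop}$ guarded by $x=0\wedge y=0$.

The rounds of $p$ start at distinct positive times. Process $q$ can loop only at a positive time, at most once per instant, and only for the round that $p$ started at that instant. Conversely, $p$ completes a round only if $q$ has looped. So the two processes execute the same rounds at the same times.

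Each process executes its parts of the block programs in the order of the pattern. It reaches its final location when all of them are finished. The clocks of a block are used only within that block's group. Hence a run that executes the blocks phase by phase follows $\sigma$, as long as ages are tested only on critical links.

Suppose that every program handles, on each of its ports, one word with a marker $\#$ at its end and nowhere else. By FIFO order, in any accepting run:

> $(\dagger)$ The two ends of each link handle the same word, and corresponding events are partners.

**Case 1: the live edges contain a directed cycle.** Take a simple such cycle. It lies within one phase. Put one block at each of its vertices, with the two ports that the cycle uses there.

One block simulates a finite automaton with a queue. It enqueues on its outgoing port and dequeues on its incoming port. The other blocks forward letters. At every moment, the word dequeued is a prefix of the word enqueued, so the simulation is sound. Conversely, any computation can be simulated by forwarding each letter around the cycle before the next queue operation.

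Reachability for queue automata is undecidable [7]. We may assume that the automaton can empty its queue in its final state, so this covers both notions of acceptance.

**Case 2: there is a ring, and Case 1 does not apply.** Now $U_\sigma$ has no directed cycle, since edges never go back in phase. Take a cycle pattern from Lemma 4. It is not a directed cycle, so some block has two sending ports.

Let the morphisms $f_1,f_2$ be an instance of Post's correspondence problem. This block guesses a nonempty word $w$, and sends $f_1(w)\#$ on one port and $f_2(w)\#$ on the other. Every other block handles the same letter on both ports in each round, and stops after $\#$. No ages are tested.

By $(\dagger)$, an accepting run gives $f_1(w)=f_2(w)$. Conversely, given a solution, execute the blocks one at a time. Take the phases in order, the vertices of each phase in topological order, and the blocks of each vertex in their own order. This run follows $\sigma$ and accepts with empty channels.

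**Case 3: there is a bridge and no ring.** Take a path pattern with two critical links $\lambda_1,\lambda_2$ from Lemma 4. We reduce from the halting problem for two-counter machines [15].

Regard the transitions of the machine as letters. A letter $a$ has an effect $\delta_h(a)\in\{-1,0,1\}$ on counter $h\in\{1,2\}$. A letter with no effect may test counters for zero. We assume that the first letter tests both counters, and that the machine halts with the letter $\#$.

Removing $\lambda_h$ splits the path in two. Put $\epsilon_h(b)=1$ if block $b$ is on the receiver's side, and $\epsilon_h(b)=0$ otherwise. Each block $b$ guesses a path $a_1\cdots a_m$ from start to halt in the control graph of the machine. In round $n$ it handles $a_n$ on all its ports. For $n\ge2$, the delay of this round is
$$3+\epsilon_1(b)\delta_1(a_n)+\epsilon_2(b)\delta_2(a_n)\ \ge 1 .$$
The receiver of $\lambda_h$ requires age $0$ for the letters that test counter $h$. There are no other age tests.

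In an accepting run all blocks guess the same path, by $(\dagger)$. Put $v_h(n)=\sum_{j\le n}\delta_h(a_j)$. The first message on $\lambda_h$ is received with age $0$. In round $n\ge2$, the receiver's delay minus the sender's delay is $\delta_h(a_n)$. So the $n$th message is received with age $v_h(n)$. Ages are nonnegative and the age tests succeed. The path is therefore a halting computation.

Conversely, take a halting computation. Call a connected component of the pattern under its live links a *cluster*. Distinct live edges use distinct ports at a common vertex, and there is no ring. So the live edges of each phase form a forest.

The links over a live edge pair blocks at its two ends in an order-preserving way. They are thus the two-element steps of a shuffle of the two block sequences. Lemma 2 orders the clusters of the phase compatibly with the order at every vertex.

Execute the clusters one after another, phase by phase, in this order. For each cluster, choose an integer $t_0$ later than all previous events. Let its block $b$ execute round $n$ at time
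$$t_0+3n+\epsilon_1(b)v_1(n)+\epsilon_2(b)v_2(n).$$
Order simultaneous rounds so that senders come before receivers, which is possible on a path. The ages on $\lambda_h$ are $v_h(n)$, and the ages on the other live links are $0$. On each remaining link, the sender finishes before the receiver starts. This run follows $\sigma$, has integer times, and accepts with empty channels. ∎

### 4.2 Decidable Reachability

Let $\sigma$ be safe. Let $\omega$ be the number of proper walks in $U_\sigma$, including those with no edge. Then
$$|V|+2|E|\ \le\ \omega\ \le\ |V|\cdot4^{k|C|}. \tag{1}$$
The left side counts the walks with at most one edge. For the right side, consider the at most $2k|C|$ pairs of a vertex and an available port. Draw an arc from one pair to another if they can be consecutive arrivals of a proper walk. A directed cycle of arcs would give a ring, so there is none. A proper walk is therefore determined by its first vertex and its *set* of arrivals.

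**Theorem 6.** *There is an algorithm that, given a safe schedule $\sigma$ and a CTA $\mathcal N$, decides whether $\mathcal N$ has an accepting run following $\sigma$. For fully timed $\sigma$, space polynomial in $|\mathcal N|$, $|\sigma|$ and $\omega$ suffices.*

**The Idea.** We cut a run into at most $\omega^2$ pieces that form a pattern, and hence a forest. Apart from their links, the pieces depend on each other's timing only through boundedly many marked events. Each tree is simulated by a machine with one counter per live link. Finally, a counting condition makes all pieces agree on the times of the marked events.

#### Cutting a Run into Blocks

Fix a run following $\sigma$, together with its factorisation into phases. The events *at* the vertex $(i,G)$ are those of group $G$ in phase $i$.

**Lemma 7.** *The event sequences at the vertices can be cut into nonempty intervals, at most $\omega^2$ in total, with the following property. If an interval has events at some port, then either all of them are unmatched, or their partners are exactly the events of one interval at the opposite port.*

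*Proof.* Assign each pair of partners to the edge $(c,i,j)$ given by its channel and its two phases. By FIFO order, the events at one port of a vertex are grouped consecutively by edge, and the unmatched events come last.

A *cut* is a position in the event sequence of a vertex. It *splits* an incident edge $e$ *at rank* $n$ if exactly $n\ge1$ events of $e$ at that vertex lie before it, and at least one lies after it.

Start with a cut just after the last event of each used edge, at each of its ends. These are at most $2|E|$ initial cuts. Then apply the following rule. Suppose a cut splits $e$ at rank $n$ and was not itself generated through $e$. It generates, through $e$, the cut just after the $n$th event of $e$ at the other end.

A cut generated through $e$ splits $e$. By the grouping above, it splits no other edge at the same port. So the history of any cut consists of an initial cut and a proper walk, and there are at most $2|E|\omega$ cuts. By (1), they produce at most $|V|+2|E|\omega\le\omega^2$ intervals.

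The initial cuts ensure that the events of an interval at one port are all unmatched or all belong to one edge. The rule ensures that each edge is split at the same ranks at both ends. The stated property follows. ∎

Give each interval the ports at which it has matched events. By FIFO order, the intervals are then the blocks of a pattern, and partners lie in linked blocks.

#### Skeletons

In each block, *mark* the last event. For every clock that the block resets, also mark the last event of the block that resets it. Let $m_1,\dots,m_d$ be the marks in the order of the run, so that $d\le\omega^2(|X|+1)$. The last event of the run is a mark.

Give $m_j$ the *slot* $2j$. Give an unmarked event the slot $2j-1$ if the next mark is $m_j$.

A *skeleton* consists of:

* a pattern with at most $\omega^2$ blocks, and a number $d\le\omega^2(|X|+1)$;
* a set $\Delta(b,h)$ of transitions for each block $b$ and each $h\in\{1,\dots,2d\}$;
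* for each block, an entry location and an exit location for every process of its group.

The *slots of* $b$ are the $h$ with $\Delta(b,h)\ne\emptyset$. A skeleton must satisfy the following conditions.

* **(S1)** Each even slot $h$ belongs to exactly one block $b$, and $\Delta(b,h)$ is a singleton. Each block $b$ has a largest slot, which is even and is written $2\,\mathrm{end}(b)$. If $b$ precedes $b'$, all slots of $b$ are smaller than all slots of $b'$.
* **(S2)** The transitions of a block belong to its group. The transitions of all blocks in phase $i$ together have the $i$th type of $\sigma$.
* **(S3)** A block with a receive on $c$ has the port $c?$. A block with a send on $c$ either has the port $c!$, or comes after all blocks that have it. The second option is forbidden if acceptance requires empty channels.
* **(S4)** For each process, the entry and exit locations of its successive blocks form a chain from its initial location to a final location.
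* **(S5)** Suppose a transition in $\Delta(b,h)$ resets $x$. Then there is an even $h'\ge h$ such that the transition of slot $h'$ resets $x$, and no block other than $b$ uses $x$ in the slots $h,\dots,h'$.

An accepting run yields a skeleton, where $\Delta(b,h)$ is the set of transitions that $b$ takes in slot $h$. Condition (S1) holds because each block ends with a mark, and (S2)–(S4) are immediate.

For (S5), let $h'$ be the slot of the last reset of $x$ in $b$. By (S1), blocks of other phases and other blocks at the same vertex have no slot in $[h,h']$. By the definition of a phase type, the other groups of the same phase do not use $x$.

#### Timelines

Fix a skeleton and times $z_1\le\dots\le z_d$. Let $m_j$ now denote the transition of slot $2j$ occurring at time $z_j$. A *timeline* for a block $b$ is a sequence of events
$$u_1\,m_1\,u_2\,m_2\cdots u_d\,m_d$$
with nondecreasing times. The events of $u_j$ use transitions from $\Delta(b,2j-1)$ and have slot $2j-1$.

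The marks whose slots belong to other blocks are *foreign*. All other events of the timeline are the *own* events of $b$.

A *realisation* of the skeleton consists of the times $z_j$ and one timeline for each block, subject to three conditions.

* **(T1)** The own events of $b$ take the processes of its group from their entry locations to their exit locations.
* **(T2)** The guard of each own event holds when clocks are evaluated within the timeline. The resets of foreign marks count in this evaluation.
* **(T3)** For a link from $b$ to $b'$ on channel $c$, the own sends of $b$ on $c$ are as many as the own receives of $b'$ on $c$. The $n$th send and the $n$th receive have the same letter. The slot of the send is at most that of the receive. The receive time minus the send time lies in the interval of the receive.

**Lemma 8.** *An accepting run following $\sigma$ exists if and only if some skeleton has a realisation.*

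*Proof.* We begin with an observation on clocks. Consider any sequence of events that are assigned to blocks and slots in accordance with $\Delta$. Assume that slots are nondecreasing and that each mark occurs once. Let $e$ be an event of $b$ whose guard uses $x$. We claim that the last reset of $x$ before $e$, if there is one, is a mark or an event of $b$.

Otherwise, this reset belongs to another block and has an odd slot $h$. Take $h'>h$ from (S5). The slot of $e$ is at least $h$ and is not in $[h,h']$. So the mark in slot $h'$ is a later reset of $x$ before $e$, a contradiction.

Consequently, the guard of $e$ has the same truth value in the whole sequence as in the subsequence formed by the marks and the events of $b$.

Given an accepting run, take its skeleton, and take these subsequences as timelines. Condition (T1) is clear, (T2) follows from the observation, and (T3) follows from Lemma 7.

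Conversely, take a realisation. The pattern is a forest by Lemma 4. So we can number its blocks in such a way that every link goes from a smaller number to a larger one.

For $j=1,\dots,d$, merge the words $u_j$ of all blocks by time and then append $m_j$. Break ties by block number, keeping the order within each block. Times are nondecreasing in the resulting sequence.

By (S1) and (S2), the sequence factors into phases of the required types. Conditions (S1), (S4) and (T1) give (R1) and the final locations. The observation and (T2) give (R2).

By (S1), (S3) and the equal counts in (T3), the $n$th receive on a channel is paired by (T3) with the $n$th send on it. It remains to check that the send comes first. This is clear if its slot is smaller. If the slots are equal, they are odd. The send time is at most the receive time, and a tie is broken in favour of the sender. Thus (R3) holds. If empty channels are required, (S3) ensures that all sends are matched. ∎

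#### Construction of the Counter Machines

Write $\langle n\rangle=\min(n,K+1)$. We use the usual property of regions [4]:

> $(*)$ If $\lfloor t'\rfloor\ge\lfloor t\rfloor$, then every comparison of $t'-t$ with an integer in $[0,K]$ is determined by $\langle\lfloor t'\rfloor-\lfloor t\rfloor\rangle$ and the order between $\{t\}$ and $\{t'\}$.

The *code* of a timeline replaces each time $t$ by $\{t\}$, and inserts *ticks* so that exactly $\lfloor t\rfloor$ ticks precede the event. It ends with $m_d$. Times are nondecreasing exactly when fractional parts are nondecreasing within each tick-free factor.

Fix a skeleton and values $\varphi_1,\dots,\varphi_d\in[0,1)$ for the fractional parts of the $z_j$. In discrete time, these and all other fractional parts are $0$. For each tree $F$ of the pattern, we define a machine $\mathcal M_F$ that generates codes for the blocks of $F$. For now its states contain real numbers.

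**State space.** For each block $b$ of $F$, the machine stores:

1. the index of the next mark, and the locations of the group of $b$;
2. the fractional part of the last event since the last tick, or $0$ if there is none;
3. for each clock, the fractional part of its last reset in this timeline and the number of ticks since then, capped at $K+1$ (both are initially $0$);
4. for each mark already passed, the number of ticks since that mark, capped at $K+1$;
5. until $m_{\mathrm{end}(b)}$ is passed, a prediction $\gamma_b\in\{0,\dots,K+1\}$.

The prediction is initially arbitrary. On a tick of $b$, it is replaced by some $\gamma'\in\{0,\dots,K+1\}$ with $\langle\gamma'+1\rangle=\gamma_b$. It must be $0$ at $m_{\mathrm{end}(b)}$. By backward induction, in an accepting computation $\gamma_b$ is the capped number of ticks remaining before that mark.

The machine has one counter for each live link $b\to b'$, initially zero. It holds the number of ticks generated for $b'$ minus the number generated for $b$.

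**Transitions.** There are three kinds of moves.

* **Tick.** A block $b$ whose next mark is $m_j$ generates a tick, and the machine outputs the letter $(b,j)$. The counters of live links entering $b$ are incremented. Those of live links leaving $b$ are decremented.
* **Single event.** A block generates a foreign mark, or an own event whose operation is not at one of its ports.
* **Exchange.** The two ends of a link generate, simultaneously, an own send and an own receive on its channel.

For each event, the machine chooses a fractional part, which must be $\varphi_j$ for $m_j$. It checks that the transition is allowed by the skeleton in the current slot and that time does not decrease. For an own event, it also checks the source location and, by $(*)$, the guard. It then updates the stored data.

In an exchange on $b\to b'$, the machine compares letters and slots as required by (T3). Let $t$ and $t'$ be the times of the send and the receive. The age is checked as follows.

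1. *The link is critical.* Its counter holds $\lfloor t'\rfloor-\lfloor t\rfloor$. The machine finds the capped value by at most $K+1$ decrements and a zero test, restores the counter, and applies $(*)$.
2. *The link is live and not critical.* By (S2), only $t'\ge t$ is required. If $\{t'\}\ge\{t\}$, this holds because the counter is nonnegative. Otherwise the machine checks that the counter is positive, by a decrement followed by an increment.
3. *The link is not live.* Put $j=\mathrm{end}(b)$. By (S1), the send is at or before $m_j$ in its timeline, and the receive is after $m_j$ in its timeline. Provided that both timelines give $m_j$ the same time $z_j$, we have
$$\big\langle\lfloor t'\rfloor-\lfloor t\rfloor\big\rangle=\big\langle\,\gamma_b+\langle\lfloor t'\rfloor-\lfloor z_j\rfloor\rangle\,\big\rangle .$$
Both summands are stored. The machine uses this value in $(*)$.

The machine accepts when every block of $F$ has passed $m_d$, its processes are at their exit locations, and all counters are zero.

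A word over the letters $(b,j)$ is *balanced* if, for each $j$, the number of occurrences of $(b,j)$ is the same for all blocks $b$ of the whole pattern.

**Lemma 9.** *The skeleton has a realisation with $\{z_j\}=\varphi_j$ for all $j$ if and only if the machines $\mathcal M_F$ have accepting computations whose concatenated output is balanced.*

*Proof.* Take such computations and decode the generated words. By balance, $m_j$ is preceded by the same number of ticks in every code. It therefore has the same time in all timelines. So all age checks are exact, including those on links that are not live. The sends and receives of a link are generated only in exchanges, which pair them in order. Conditions (T1)–(T3) follow.

Conversely, take a realisation. For each link, we choose a shuffle of the codes at its two ends. Its two-element steps are the pairs of (T3). Between consecutive pairs, list the receiver's symbols first and the sender's afterwards. Do the same before the first pair and after the last.

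Along this shuffle, consider the receiver's tick count minus the sender's. It is zero at the beginning and at the end, since both codes contain $\lfloor z_d\rfloor$ ticks. It is nonnegative at each pair, since $t'\ge t$. Between these points it first rises and then falls. So it is never negative.

Apply Lemma 2 to each tree. An event is paired along at most one link, so every step of the resulting shuffle is a single symbol or an exchange. With the correct predictions, this shuffle is an accepting computation of $\mathcal M_F$. The letter $(b,j)$ occurs $\lfloor z_j\rfloor-\lfloor z_{j-1}\rfloor$ times, where $z_0=0$. The output is thus balanced. ∎

**Making the control finite.** The machine only copies fractional parts and compares them with each other, with $0$, and with the $\varphi_j$. Identify two states if they have the same discrete data and induce the same order, including equalities, on $0$, the $\varphi_j$ and the stored fractional parts.

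Two identified states are related by an increasing bijection of $[0,1)$ that fixes every $\varphi_j$. Such a bijection maps moves to moves, with the same outputs and counter operations. The identification is therefore a bisimulation. Its quotient has finite control, and depends on $\varphi_1,\dots,\varphi_d$ only through the order type of $(0,\varphi_1,\dots,\varphi_d)$.

A state of the quotient has a description of length polynomial in $|\mathcal N|$, $|\sigma|$ and $\omega$. Its moves can be enumerated in polynomial space, since a move inserts at most two new values into the order.

#### Proof of Theorem 6

There are finitely many skeletons and finitely many order types of $(0,\varphi_1,\dots,\varphi_d)$. By Lemma 8, it suffices to decide the condition of Lemma 9 for each choice.

Run the quotient machines one after another. By Lemma 4, each tree has at most one critical link. So one counter can serve all critical links, and we test it for zero after each tree. No other counter is tested for zero during the computation.

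Count each output letter $(b,j)$ in an additional counter. At the end, allow the machine repeatedly to choose $j$ and decrement the counters $(b,j)$ of all blocks $b$ together. The condition of Lemma 9 holds exactly when this machine can finish with all counters zero. This is decidable by Fact A.

Now let $\sigma$ be fully timed. Every live link is critical, so the sequential composition, without the additional counters, is an OCA. Below, "polynomial" means polynomial in $|\mathcal N|$, $|\sigma|$ and $\omega$.

The OCA has $2^{\mathrm{poly}}$ states and polynomially many letters. By Lemma 1, if it accepts a balanced word, it accepts one of length at most $B=2^{\mathrm{poly}}$. Store the letter counts up to $B$ in the control, in binary, and check balance at acceptance. The result is an OCA with states of polynomial length, whose transitions can be enumerated in polynomial space.

Run the NL non-emptiness algorithm on this OCA without constructing it. The skeleton and the order type also have polynomial size, and can be guessed and checked. Savitch's theorem gives the stated space bound. ∎

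### 4.3 Complexity: Upper and Lower Bounds

We can now prove Theorem 3. Part 1 follows from Theorems 5 and 6.

For fixed $\sigma$, the number $\omega$ is a constant, so Theorem 6 gives the upper bound of part 2. For the lower bound, let one process be an arbitrary timed automaton without channel operations, and let the others be idle. Every run follows $\sigma$. Reachability for timed automata is PSPACE-hard, and the standard reduction needs only integer delays [4].

The upper bound of part 3 follows from Theorem 6 and (1). The lower bound is proved with Theorem 10 below.

## 5 Bounded Context Switching and Bounded Resets

In a *context* in the sense of [1], only one process performs channel operations. It reads from at most one channel and does not write to that channel. All processes may take internal transitions and use global clocks.

A *relaxed context* is a factor of a run that has a type $(\Pi,W,R,R)$ with $|R|\le1$, such that the two ends of any channel in $W\cap R$ lie in different groups.

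Every context is a relaxed context, with $\Pi=\{P\}$ and $W\cap R=\emptyset$. In a relaxed context all processes may write, even to the channel being read. In particular, every run of two automata joined by one channel, without global clocks, is a single relaxed context.

**Theorem 10.** *Given a CTA over any topology, possibly with global clocks, and $k\ge1$ in unary, it is EXPSPACE-complete to decide whether some accepting run consists of at most $k$ contexts. For each fixed $k$, the problem is PSPACE-complete. Both statements also hold for relaxed contexts. EXPSPACE-hardness holds already for one process with three loop channels and no clocks.*

*Proof.* **Upper bounds.** Guess the types of the $k$ factors. We show that the resulting fully timed schedule is safe, and we bound $\omega$.

Each vertex has at most one receiving port. So a proper walk never crosses one edge forwards and the next backwards. It therefore consists of a reversed directed walk followed by a directed walk. Both start at the same vertex, and either may be empty.

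The source of a live edge has no receiving port, because the only receiving port of that phase lies in another group. So only the first edge of a directed walk can be live, and the phases in which its edges arrive strictly increase. Proper walks thus have at most $2k$ edges. There is no ring, since a ring could be repeated indefinitely.

If a proper walk crossed live edges twice, these would be the first edges of its two directed parts. They would lie in the same phase and hence coincide, contradicting properness. So there is no bridge.

A nonempty directed walk is determined by its starting phase and its set of arrival phases. Hence
$$\omega\le k|P|+(k2^k+1)^2 .$$
Theorem 6 gives both upper bounds. PSPACE-hardness follows as in Section 4.3.

**EXPSPACE-hardness.** We use the following EXPSPACE-complete tiling problem [10]. The input consists of a finite set of tiles, horizontal and vertical compatibility relations, a first tile, a last tile, and $n$ in unary. The question is whether some array of tiles with $2^n$ columns and at least one row respects both relations, and begins and ends with the prescribed tiles.

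Our process has loop channels $c_0,c_1,c_2$. It guesses the array row by row and then transposes it.

In the first context it writes a word $w\#{\dashv}$ to $c_0$. Here $w$ is a nonempty sequence of tiles, some of which carry a flag. The process checks the first and last tiles. It also checks that the first tile is flagged, and that every unflagged tile is horizontally compatible with its predecessor.

It then performs $n$ passes, each consisting of three contexts.

1. Read $c_0$ up to $\dashv$. For each word ending in $\#$, send its tiles alternately to $c_1$ and $c_2$, starting with $c_1$. Block if their number is odd. Copy every $\#$ and the symbol $\dashv$ to both channels.
2. Move the contents of $c_1$ to $c_0$, discarding $\dashv$.
3. Move the contents of $c_2$ to $c_0$, including $\dashv$.

Number the positions of $w$ from $0$. By induction, the first $t$ passes succeed exactly when $2^t$ divides $|w|$. After these passes, $c_0$ holds one word for each residue modulo $2^t$. That word lists the tiles of $w$ at the positions with this residue, in order. The word for residue $0$ comes first.

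After $n$ passes, these words are the columns of the array. In a last context the process reads them all. It checks vertical compatibility within each word, and checks that the flagged tiles are exactly those of the first word. The latter check ensures that the first context tested exactly the horizontal neighbours.

The process accepts exactly when a tiling exists, and its channels are then empty. It has polynomial size, and each of its runs has at most $3n+2$ contexts. All its runs follow one schedule of contexts, which is safe and fully timed by the first part of the proof. This also proves the lower bound in Theorem 3(3). ∎

One global clock makes two automata with one channel undecidable [1]. The next theorem shows that this requires unboundedly many resets. A *global reset* is an event that resets a global clock.

**Theorem 11.** *Consider CTA with global clocks over polyforests in which each tree has at most one channel with age tests. Given such a CTA and a number $r$, it is decidable whether some accepting run has at most $r$ global resets. For two automata joined by one channel, with $r$ in unary, the problem is PSPACE-complete.*

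*Proof.* Guess how the budget $r$ is divided among the processes, and let each process count its global resets in its locations. All runs now respect the bound.

Each run follows a schedule with $2r+1$ phases of the following form, which we also guess. The odd phases contain no global reset. They have singleton groups and $W=R=C$. Each even phase accommodates one global reset, so it has a single group and at most one available port. In every phase, $T$ consists of the tested channels in $R$.

A proper walk can pass only through vertices of odd phases, and these are single processes. Its channels therefore form a walk in the topology that never immediately reuses a channel. In a forest, such a walk is a simple path. This excludes rings. It also excludes bridges, because each tree has at most one tested channel. Theorem 6 gives decidability.

For two automata with one channel, we may regard that channel as tested, so the schedule is fully timed. Proper walks have at most one edge, and hence $\omega=O((r+1)^2)$. Theorem 6 gives membership in PSPACE. Hardness holds already for $r=0$, as in Section 4.3. ∎

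## 6 Discussion

We have classified all finite schedules of CTA. Reachability becomes undecidable in exactly two ways: a ring lets the system recycle or compare unbounded words, and a bridge lets it operate two counters with zero tests. For a fixed fully timed schedule, the problem is either PSPACE-complete or undecidable. Theorems 10 and 11 give the exact complexity of both decidable cases of [1], in dense time and under weaker assumptions.

Two questions are left open.

1. For safe schedules that are not fully timed, we prove decidability but no tight bounds. With the topology in the input, this case is already as hard as Petri net reachability [9]. The complexity for each fixed schedule remains to be determined.
2. Our messages carry a single age, which is compared with constants. We have not shown that the classification extends to the richer message constraints of [8].

## Appendix

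### A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Take the NFA of Fact B, and let $s$ be its number of states. Consider an accepting path whose word satisfies the conditions.

Cut the path at the first occurrence of each state. If its length exceeds $s^2$, one of the at most $s$ segments contains a simple cycle. Deleting that cycle preserves the set of visited states. Repeating this leaves an accepting path of length at most $s^2$, into which each deleted cycle can be inserted any number of times.

The deleted cycles have $q\le(s+1)^m$ distinct Parikh vectors. The conditions form a system of at most $m$ linear equations in the multiplicities of these vectors. Its coefficients and right-hand sides have absolute value at most $s^2$, and it has a solution in $\mathbb N^q$.

By [17], a system of $m$ equations in $q$ unknowns with integer data bounded by $a$, if solvable over $\mathbb N$, has a solution with entries at most $q(ma)^{2m+1}$. This gives an accepted word of length $2^{\mathrm{poly}(m,\log s)}=2^{\mathrm{poly}(m,\log n)}$ that satisfies the conditions. The OCA accepts a word with the same letter counts. ∎

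*Proof of Lemma 2.* Add the vertices one at a time, so that each new vertex $v$ has at most one earlier neighbour. If it has none, append the elements of $S_v$ as singleton steps.

Otherwise let $u$ be that neighbour, and consider the shuffle on the edge $uv$. Put each paired element of $S_v$ into the existing step of the element of $S_u$ with which it is paired. Insert the other elements of $S_v$, in order, as singleton steps in the prescribed gaps between the elements of $S_u$. The restrictions to earlier edges do not change, and the restriction to $uv$ is the given shuffle. ∎

### B Proof of Lemma 4

**Part 1.** A block has exactly one link at each of its ports. So a cycle in a pattern projects to a ring, and a path containing two critical links projects to a bridge.

**From walks to patterns.** Given a proper walk, create one block for each visit to a vertex, with the ports used at that visit. For a ring, the first and last visits count as one. Order the blocks at each vertex arbitrarily.

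For each channel $c$, the walk gives a bijection from the blocks with $c!$ to the blocks with $c?$ that never goes back in phase. Call such a bijection a *pairing*. Its existence implies that, for every $i$, the phases up to $i$ contain at least as many blocks with $c!$ as with $c?$. So the order-preserving bijection is also a pairing, and the blocks form a pattern. Its links may differ from the pairs given by the walk.

**Part 2.** Apply this construction to a ring. Every block has degree two, so every component is a cycle. A component of a pattern is again a pattern.

**Part 3.** We must ensure that passing to the order-preserving pairing does not destroy the critical links. Say that the edge $(c,i,i)$ *overtakes* $(c,i',j')$ if $i'<i<j'$.

*Claim 1. If a proper walk crosses two edges, one of which overtakes the other, then the two crossings have opposite directions.*

Suppose not. After reversing the walk if necessary, both crossings are forwards. Let $(c,i_1,j_1)$ be crossed first and $(c,i_2,j_2)$ second. Whichever of the two is live, we have $i_2<j_1$. So $(c,i_2,j_1)$ is an edge. It closes the part of the walk between the two crossings into a ring, contrary to the assumption.

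*Claim 2. There is a bridge whose first and last edges are critical and overtake no edge of the bridge.*

Shorten a bridge so that it starts with a critical edge $e$ and ends with a critical edge $f$. Suppose it does not have the stated property. By symmetry, we may assume that $e=(c,i,i)$ overtakes an edge $e'=(c,i',j')$ of the walk. Write the walk as $e\,Q\,e'\,S$. Since $e'$ is not live, $S$ is nonempty and ends with $f$.

By Claim 1 there are two cases.

* If $e$ is crossed forwards and $e'$ backwards, let $e''$ be $(c,i',i)$, crossed forwards.
* If $e$ is crossed backwards and $e'$ forwards, let $e''$ be $(c,i,j')$, crossed backwards.

In both cases $e''$ leaves from the vertex and port where the crossing of $e'$ arrives. It arrives at the vertex and port where the crossing of $e$ arrives. Therefore
$$S^{-1}\,e''\,Q\,e'\,S$$
is a proper walk, where $S^{-1}$ is the reverse of $S$. It starts and ends with $f$, crossed in opposite directions. Any edge of this walk overtaken by $f$ would be crossed in the same direction as one of these two crossings. Claim 1 excludes this, and Claim 2 follows.

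Now build a pattern from the bridge of Claim 2. Two of its blocks have degree one and all others have degree two. It has no cycle, because there is no ring. So it is a path.

Let $(c,i,i)$ be the first or last edge of the bridge. Let $\alpha$ be the number of blocks with $c!$ minus the number of blocks with $c?$, both counted in the phases before $i$. Let $\beta$ be the number of blocks with $c?$ in phase $i$.

Consider any pairing for $c$, and let $J$ be its number of pairs that go from a phase before $i$ to a phase after $i$. Exactly $\alpha-J$ pairs enter phase $i$ from earlier phases. So exactly
$$\beta-\alpha+J$$
pairs lie within phase $i$.

For the pairing given by the bridge, $J=0$ by Claim 2. The order-preserving pairing therefore has at least as many pairs within phase $i$. Thus the pattern has at least as many links over $(c,i,i)$ as the bridge has crossings of that edge. Applying this to the first and last edges, whether or not they coincide, gives at least two critical links. ∎
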